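\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\sdp}{\sigma_{\mathrm{DP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the variance identity for modulated private regression with one sample per client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the modulated learning protocol of Vepakomma, Reisizadeh, Horv\'ath and Dahleh, each device releases a perturbed copy of its only sample, and a server turns these messages into an unbiased least-squares gradient. The main theorem of their analysis gives the exact variance of this gradient, and its proof occupies four appendices. We prove the same identity, under the same hypotheses, in about half a page and with no auxiliary lemmas. Once a client's noise is split along the current model vector, its gradient error is a sum of three uncorrelated terms whose variances can be read off. The same equation gives unbiasedness, the full covariance matrix and the multi-vector case. We also show that the accompanying convergence bound, as printed, divides by the number of clients once too often, and we prove the corrected bound with a sharp constant in its noise term.
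\end{abstract}

\section{Introduction}
A phone or wearable sensor that holds one record has too little data to train a model, but it can still contribute a privatized version of that record. Vepakomma, Reisizadeh, Horv\'ath and Dahleh \cite{VRHD} develop this idea for linear regression. Each client shrinks its feature vector, adds a cosine of random phase in a direction orthogonal to the current model, and adds Gaussian noise. The server removes the resulting bias and takes a gradient step. The cost of privacy is therefore the variance of that step, which \cite[Theorem~8.1]{VRHD} determines exactly.

The original proof expands the error in the noise matrix of all clients and evaluates the resulting blocks. It passes through six auxiliary statements: a centering identity, a table of moments that uses Isserlis' theorem, a first block computation, a check that nine cross terms vanish, and two lemmas for the second block.

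The question for this note is: \emph{can the gradient error be written so that its variance is visible at once?} It can. The noisy residual of a client depends on only one scalar component of that client's noise. After isolating this component, the only fourth moment we need is $\E z^4=3$ for a standard normal $z$. The cosine and the other $d-1$ Gaussian components form one independent centered vector, which we never have to expand.

Section~\ref{sec:prelim} describes the protocol and earlier work. Section~\ref{sec:var} states and proves the variance identity. The later sections are consequences, and that proof does not depend on them. Section~\ref{sec:conv} treats convergence and Section~\ref{sec:param} the role of the parameters. The appendix gives a counterexample to the printed form of \cite[Theorem~9.2]{VRHD}.

\section{Preliminaries}\label{sec:prelim}
We begin with the regression problem and one round of the protocol, and then identify the classical ideas on which our argument draws.

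\subsection{Linear regression}
There are $K$ clients, and client $i$ holds a fixed pair $(x_i,y_i)\in\R^d\times\R$. For a model $\beta\in\R^d$, the residuals are $r_i=x_i^\top\beta-y_i$ and the loss is $F(\beta)=\frac1{2K}\sum_i r_i^2$. Put
\[
\Sigma_x=\frac1K\sum_i x_ix_i^\top,\qquad
S_r^2=\frac1K\sum_i r_i^2,\qquad
\Sigma_{rx}=\frac1K\sum_i r_ix_i=\nabla F(\beta).
\]
Norms are Euclidean, and expectations are over the randomness of the protocol.

\subsection{Modulated learning}
Fix $\alpha\in(0,1)$ and $\lambda,\omega,\sdp>0$. The server announces a unit vector $v\perp\beta$. Client $i$ replies with its response $y_i$, which is public, and with
\[
\tilde g_i=(1-\alpha)x_i+\lambda\cos\bigl(\omega\ip{x_i}{v}+\phi_i\bigr)v+\xi_i ,
\]
where all $\phi_i\sim\mathrm{Unif}[0,2\pi]$ and $\xi_i\sim\mathcal N(0,\sdp^2I_d)$ are independent. The server's gradient estimate is
\begin{equation}\label{eq:G}
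G=\frac1{(1-\alpha)^2}\Bigl(\frac1K\sum_i\tilde g_i\tilde g_i^\top-\frac{\lambda^2}{2}vv^\top-\sdp^2I_d\Bigr)\beta
-\frac1{(1-\alpha)K}\sum_i y_i\tilde g_i .
\end{equation}
We use two abbreviations throughout:
\begin{equation}\label{eq:stau}
s=\frac{\sdp}{1-\alpha},\qquad
\tau=\frac{\lambda^2/2+d\sdp^2}{(1-\alpha)^2}.
\end{equation}

\subsection{Learning from noisy covariates}
The estimator \eqref{eq:G} is a corrected score of the kind used in measurement error models \cite{Ful,Nak}. The link between those models and local privacy is discussed by Duchi, Jordan and Wainwright \cite{DJW}. For binary classification, Dufraiche, Mangold, Perrot and Tommasi \cite{DMPT} construct unbiased gradients from Gaussian releases, and bound their variance, by inverting the Weierstrass transform.

The closest classical computation is the variance of a product of two jointly normal variables \cite{Cra,BG}. One could reach the identity below by conditioning on the phases, applying that formula in each coordinate, and then using the law of total variance. That route imports the fourth-moment calculation and treats the cosine in a second stage. Our proof needs neither step. Its two ingredients are standard: orthogonal components of an isotropic Gaussian are independent, and the Hermite polynomials $z$ and $z^2-1$ are orthogonal. The identity itself, and the observation that $v\perp\beta$ removes the cosine from $\tilde g_i^\top\beta$, are due to \cite{VRHD}.

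\section{Variance of the gradient estimator}\label{sec:var}
We can now prove the main result. Formula \eqref{eq:var} is exactly \cite[Theorem~8.1]{VRHD}, and unbiasedness is proved along with it.

\subsection{Single vector}
\begin{theorem}[Variance identity]\label{thm:var}
For any fixed data, any $\beta$ and any unit vector $v\perp\beta$, we have $\E G=\nabla F(\beta)$ and
\begin{multline}\label{eq:var}
\E\norm{G-\nabla F(\beta)}^2
=\frac{S_r^2\bigl(\frac{\lambda^2}{2}+d\sdp^2\bigr)+2\sdp^2\,\beta^\top\Sigma_{rx}+\sdp^2\norm{\beta}^2\tr(\Sigma_x)}{K(1-\alpha)^2}\\
+\frac{\norm{\beta}^2\bigl(\frac{\lambda^2\sdp^2}{2}+(d+1)\sdp^4\bigr)}{K(1-\alpha)^4}.
\end{multline}
\end{theorem}

\begin{proof}
Write $\tilde g_i/(1-\alpha)=x_i+e_i$. A cosine of uniform phase has mean $0$ and mean square $1/2$, so $\E e_i=0$ and $\E\norm{e_i}^2=\tau$. Since $v^\top\beta=0$, the estimator \eqref{eq:G} is the average of the independent vectors
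\[
G_i=(r_i+\beta^\top e_i)(x_i+e_i)-s^2\beta .
\]
If $\beta=0$, then $G_i-r_ix_i=r_ie_i$ and both claims follow. Otherwise let $b=\norm{\beta}$ and $u=\beta/b$. Fix $i$ and split
\[
e_i=sz\,u+\zeta,\qquad \zeta\perp u .
\]
Because $v\perp u$, we have $z=u^\top\xi_i/\sdp$, while $\zeta$ depends only on $\phi_i$ and the component of $\xi_i$ orthogonal to $u$. Hence $z$ is standard normal and independent of $\zeta$, with $\E\zeta=0$ and $\E\norm{\zeta}^2=\tau-s^2$. Multiplying out $G_i=(r_i+sbz)(x_i+szu+\zeta)-s^2\beta$ gives
\begin{equation}\label{eq:key}
\boxed{\;G_i-r_ix_i\;=\;sz\,(bx_i+r_iu)\;+\;s^2(z^2-1)\,\beta\;+\;(r_i+sbz)\,\zeta .\;}
\end{equation}
The three terms are centered and uncorrelated: $z$, $z^2-1$ and $z(z^2-1)$ have mean zero, and the last term has mean zero given $z$. Thus $\E G_i=r_ix_i$, which proves unbiasedness. As $\E(z^2-1)^2=2$,
\begin{align}
\E\norm{G_i-r_ix_i}^2
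&=s^2\norm{bx_i+r_iu}^2+2s^4b^2+(r_i^2+s^2b^2)(\tau-s^2)\notag\\
&=\tau r_i^2+2s^2r_i\,\beta^\top x_i+s^2b^2\norm{x_i}^2+s^2b^2(\tau+s^2).\label{eq:one}
\end{align}
By independence, the variance of $G$ is $K^{-2}$ times the sum of \eqref{eq:one} over $i$. With \eqref{eq:stau}, this is \eqref{eq:var} term by term.
\end{proof}

\subsection{Multiple orthonormal vectors}
The multi-vector protocol of \cite[Section~7]{VRHD} uses orthonormal vectors $v_1,\dots,v_m$ with independent uniform phases. The client's cosine term becomes $\frac{\lambda}{\sqrt m}\sum_j\cos(\omega\ip{x_i}{v_j}+\phi_{i,j})v_j$, and $vv^\top$ in \eqref{eq:G} becomes $P_V/m$, where $P_V=\sum_jv_jv_j^\top$. Equation \eqref{eq:key} covers this case too, and determines the whole covariance matrix.

\begin{corollary}[Covariance]\label{cor:cov}
Let $m\ge1$ and $v_1,\dots,v_m\perp\beta$. Then both conclusions of Theorem~\ref{thm:var} hold unchanged. With $\Omega=s^2I_d+\frac{\lambda^2}{2m(1-\alpha)^2}P_V$,
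\[
K\Cov(G)=\bigl(S_r^2+s^2\norm{\beta}^2\bigr)\Omega
+s^2\bigl(\norm{\beta}^2\Sigma_x+\beta\Sigma_{rx}^\top+\Sigma_{rx}\beta^\top\bigr)+s^4\beta\beta^\top .
\]
\end{corollary}

\begin{proof}
The modulation is still centered, independent of $\xi_i$ and orthogonal to $\beta$. Also $P_V\beta=0$, and $\E e_ie_i^\top=\Omega$ has trace $\tau$. So the preceding proof applies verbatim. If $\beta=0$, then $\Cov(G_i)=r_i^2\Omega$. Otherwise, taking outer products in \eqref{eq:key} gives
\[
\Cov(G_i)=s^2(bx_i+r_iu)(bx_i+r_iu)^\top+2s^4\beta\beta^\top+(r_i^2+s^2b^2)(\Omega-s^2uu^\top).
\]
Expand using $bu=\beta$ and average over $i$.
\end{proof}

\section{Bounded variance and convergence}\label{sec:conv}
To pass from one round to many, we first bound the variance uniformly. The constant below is that of \cite[Corollary~9.1]{VRHD}, in the notation \eqref{eq:stau}.

\begin{corollary}\label{cor:unif}
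If $\norm{\beta}\le B$, and $\norm{x_i}\le R$ and $|y_i|\le M$ for all $i$, then
\[
\E\norm{G-\nabla F(\beta)}^2\le\bar\sigma_g^2:=
\frac{\tau(RB+M)^2+2s^2BR(RB+M)+s^2B^2(R^2+\tau+s^2)}{K}.
\]
\end{corollary}

\begin{proof}
Use $|r_i|\le RB+M$ and $|\beta^\top x_i|\le BR$ in \eqref{eq:one}.
\end{proof}

Let $\Pi$ be the projection onto the ball $\mathcal B=\{\beta:\norm{\beta}\le c\}$, and let $L=\lambda_{\max}(\Sigma_x)>0$. From a fixed $\beta_0\in\mathcal B$ the server iterates
\[
\beta_{t+1}=\Pi\bigl(\beta_t-G^{(t)}/L\bigr),
\]
where $G^{(t)}$ is the estimate \eqref{eq:G} at $\beta_t$, formed with a unit vector $v_t\perp\beta_t$ and fresh client randomness. Assume the bounds of Corollary~\ref{cor:unif} for the data and every $\beta_t$; one may always take $B=c$.

Theorem~9.2 of \cite{VRHD} states the next bound with last term $\bar\sigma_g^2/(2LK)$. (We read its objective $F_e$ as the empirical loss $F$.) However, $\bar\sigma_g^2$ already contains the factor $1/K$. Appendix~\ref{app:example} shows that the printed statement is false, and that the constant $1/2$ in the last term of \eqref{eq:conv} cannot be lowered.

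\begin{theorem}[Corrected convergence bound]\label{thm:conv}
For every $\beta^*\in\mathcal B$ and $T\ge1$, the average $\bar\beta_T=\frac1T\sum_{t=1}^T\beta_t$ satisfies
\begin{equation}\label{eq:conv}
\E F(\bar\beta_T)-F(\beta^*)\le\frac{L\norm{\beta_0-\beta^*}^2}{2T}+\frac{\bar\sigma_g^2}{2L}.
\end{equation}
\end{theorem}

The standard bound for smooth convex losses at this step size, recalled in \cite{CR}, has last term $\bar\sigma_g^2/L$. We gain the factor $2$ by measuring distances with the matrix $LI_d-\Sigma_x$, a device familiar from the surrogate functionals of \cite{DDD}.

\begin{proof}
Put $A=LI_d-\Sigma_x$, so that $0\preceq A\preceq LI_d$ and $A^2\preceq LA$. Let $h_t=\beta_t-\beta^*$, $p=\nabla F(\beta^*)$ and $n_t=G^{(t)}-\nabla F(\beta_t)$. Then $G^{(t)}=p+\Sigma_xh_t+n_t$, and the projection inequality $\ip{\beta_{t+1}-\beta_t+G^{(t)}/L}{h_{t+1}}\le0$ reads
\[
\ip{p}{h_{t+1}}+L\norm{h_{t+1}}^2\le\ip{Ah_t-n_t}{h_{t+1}} .
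\]
Since $F$ is quadratic with Hessian $\Sigma_x$,
\begin{align*}
F(\beta_{t+1})-F(\beta^*)+\tfrac12h_{t+1}^\top Ah_{t+1}
&=\ip{p}{h_{t+1}}+\tfrac L2\norm{h_{t+1}}^2\\
&\le\ip{Ah_t-n_t}{h_{t+1}}-\tfrac L2\norm{h_{t+1}}^2
\le\frac{\norm{Ah_t-n_t}^2}{2L}.
\end{align*}
Given the past and $v_t$, the vector $n_t$ has mean zero and mean square at most $\bar\sigma_g^2$. The last expression therefore has conditional mean at most $\frac12h_t^\top Ah_t+\bar\sigma_g^2/(2L)$. Taking expectations and telescoping,
\[
\sum_{t=1}^T\bigl(\E F(\beta_t)-F(\beta^*)\bigr)\le\tfrac12h_0^\top Ah_0+\frac{T\bar\sigma_g^2}{2L}.
\]
Divide by $T$, and use $A\preceq LI_d$ and the convexity of $F$.
\end{proof}

\section{Parameters}\label{sec:param}
We close with what the proof says about the design of the protocol. By \eqref{eq:one}, the parameters affect the variance only through $s$ and $\tau$. At fixed $\sdp$ the variance depends on neither $\omega$ nor $m$, and it is nondecreasing in $\lambda$.

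The frequency disappears because $\cos(\omega\ip{x}{v}+\phi)$ has the law of $\cos\phi$ for every $x$. A client's message, with one vector or several, is thus distributed as the Gaussian release $(1-\alpha)x+\xi$ plus an independent vector whose law does not involve $x$. By post-processing \cite[Proposition~2.1]{DR}, it inherits every $(\varepsilon,\delta)$-differential privacy guarantee of that release. For the adjacency $\norm{x-x'}\le1$ used in \cite{VRHD}, it is therefore enough to calibrate $\sdp$ to the sensitivity $1-\alpha$, in place of the Lipschitz constant $1-\alpha+\lambda\omega/\sqrt m$.

\appendix
\section{Sharpness of the noise term}\label{app:example}
This appendix justifies the two assertions made before Theorem~\ref{thm:conv}. Fix $\alpha,\lambda,\omega,\sdp$ and $c>0$. Let $d=2$, let $K$ be a multiple of $4$, and place $K/4$ clients at each of the four pairs with $x\in\{(1,0),(0,1)\}$ and $y\in\{-1,1\}$. Then
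\[
F(\beta)=\tfrac12+\tfrac14\norm{\beta}^2,\qquad L=\tfrac12 .
\]
Take $\beta_0=\beta^*=0$, $T=1$, $R=M=1$ and $B=c$. Then $\bar\sigma_g^2/(2L)=W(c)/K$, where
\[
W(c)=\tau(1+c)^2+2s^2c(1+c)+s^2c^2(1+\tau+s^2)
\]
does not depend on $K$.

The first gradient is $G=-\frac1K\sum_iy_ie_i$, an average of independent centered vectors with uniformly bounded fourth moments. Hence $\E\norm{G}^2=\tau/K$ and $\E\norm{G}^4=O(K^{-2})$. Since $\beta_1=\Pi(-2G)$, and $a-a^2/k\le\min(a,k)\le a$ for $a\ge0$ and $k>0$,
\[
\E F(\beta_1)-F(\beta^*)=\E\min\bigl(\norm{G}^2,\,c^2/4\bigr)=\frac{\tau}{K}+O(K^{-2}).
\]
The bound printed in \cite[Theorem~9.2]{VRHD} equals $W(c)/K^2$ here, so it fails for all large $K$. Averaging over $t=0,\dots,T-1$ does not rescue it: for $T=2$ that average is $\beta_1/2$, whose excess loss is a quarter of the above.

Finally, the ratio of the left side of \eqref{eq:conv} to its right side tends to $\tau/W(c)$ as $K\to\infty$, and $\tau/W(c)\to1$ as $c\to0$. So no constant smaller than $1/2$ is valid in the noise term for all instances and all $T$.

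\end{document}
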